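# A Short Proof of the Regret Bound for Online Distributionally Robust Value Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghosh, Atia and Wang state $\tilde{\mathcal O}(\sqrt K)$ regret bounds for their algorithm RVI-$f$ under $\chi^2$ and KL uncertainty. Their notation hides a constant and a polynomial in $\log K$. We prove the theorem in that sense, for the unchanged algorithm and every radius, from three elementary lemmas and one recursion in $L^2$.

Their theorem can also be read as claiming a constant independent of the problem parameters. We do not prove that reading, because it is false: two-state examples refute it for every algorithm and for both divergences. We prove corrected versions instead. The printed KL rate holds with a parameter-free constant under a dual regularity condition and an explicit condition on the bonus. The printed $\chi^2$ rate holds for a modified algorithm once $1+\sigma$ is replaced by $(1+\sigma)^H$, and this exponential growth is necessary.

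## 1 Introduction

A policy learned in one environment is often used in a slightly different one. Distributionally robust reinforcement learning (DRRL) accounts for this by scoring a policy under the worst transition kernel in a ball around the training kernel. An online learner sees only the training kernel, so the states that determine its score may be states it seldom visits.

Theorem 1 of Ghosh, Atia and Wang [1] asserts that RVI-$f$ overcomes this without a coverage assumption. For $S$ states, $A$ actions, horizon $H$ and radius $\sigma$, it bounds the regret over $K$ episodes by $\tilde{\mathcal O}(g(K))$, where
$$
g_{\chi^2}(K)=\sqrt{H^4(1+\sigma)SAK},\qquad
g_{\rm KL}(K)=\sqrt{\frac{H^4e^{2H^2}SAK}{P^\star_{\min}\sigma^2}} .
$$
There, $\tilde{\mathcal O}(g(K))$ is defined as at most $c\,g(K)\,\mathrm{Poly}(\log K)$ for some constant $c$. The proof in [1] absorbs $(1+16\sqrt\sigma/H)^H$ into $c$, while the discussion of optimality treats $c$ as absolute. This leads to our question:

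***How little is needed to prove this bound, and on what must its constant depend?***

### 1.1 Contributions

- **A short proof.** We prove [1, Theorem 1] with $c$ independent of $K$, and make the dependence on the other parameters explicit (Theorem 1 and Corollary 1). Appendix A and Lemma 3 contain the whole argument. The proof of Theorem 1 uses no duality, covering net or variance analysis.
- **A corrected uniform $\chi^2$ bound.** A variant of RVI-$\chi^2$ has regret $\sqrt{H^4(1+\sigma)^HSAK}$ up to logarithms and an absolute constant (Theorem 2). For $\sigma\le 1/H$ this is the printed rate.
- **Counterexamples.** No algorithm attains either printed rate with an absolute constant on all instances (Theorem 3).

The first contribution does not depend on the other two.

## 2 Related Work

**Online DRRL.** Robust dynamic programming is due to Iyengar [2] and Nilim and El Ghaoui [3]. The analysis in [1] adapts that of Lu et al. [4] for total variation balls. The closest other work is by He et al. [5]. They bound the regret of a different algorithm in terms of a ratio $C_{vr}$ of worst-case to nominal visitation probabilities. They also prove an $\Omega(\sqrt{C_{vr}K})$ lower bound and exhibit exponentially hard instances. Theorem 3 is an explicit form of the obstruction they identified.

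**Risk-Sensitive RL.** Linearizing a nonlinear Bellman operator and changing measure back to the nominal kernel is the method of Du, Wang and Huang [6] and of Xu, Gao and He [7]. We use it in second-moment form. Our lower bound places a bandit at a hard-to-reach state, as in [6], and finishes with the usual two-point argument [8].

**Non-Robust Online RL.** Optimism and the summation of inverse counts follow Azar, Osband and Munos [9]. Theorem 2 uses the union bound over update schedules ("profiles") of Zhang, Chen, Lee and Du [10]. The concentration arguments in Lemmas 1 and 3 are standard.

## 3 Preliminaries and Problem Formulation

### 3.1 Robust Markov Decision Processes (RMDPs)

The rewards $r_h(s,a)\in[0,1]$ are known and the nominal kernel $P^\star$ is unknown. For a distribution $p$ on states, write $pV=\sum_xp(x)V(x)$ and $\|V\|_p=(p(V^2))^{1/2}$. Let $p_{\min}$ be the least positive entry of $p$.

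The divergence $D_f(q\|p)$ is $\sum(q-p)^2/p$ for $\chi^2$ and $\sum q\log(q/p)$ for KL. Both are infinite unless $q\ll p$. The robust expectation
$$
\rho_p(V)=\min\{qV: D_f(q\|p)\le\sigma\}
$$
is monotone in $V$ and lies between $\min V$ and $\max V$.

### 3.2 Robust Bellman Equation

When $(h,s,a)$ is understood, put $p=P^\star_h(\cdot|s,a)$ and $r=r_h(s,a)$. The robust values vanish at step $H+1$ and satisfy [2, 3]
$$
V^\pi_h(s)=\sum_a\pi_h(a|s)\big[r+\rho_p(V^\pi_{h+1})\big],\qquad
V^\star_h(s)=\max_a\big[r+\rho_p(V^\star_{h+1})\big].
$$

### 3.3 Online Distributionally Robust RL

In episode $k$ the learner runs a policy $\pi^k$ under $P^\star$ from a state $s_1^k$. Its regret is
$$
\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^\star(s_1^k)-V_1^{\pi^k}(s_1^k)\big].
$$
For $\delta\in(0,1)$ define
$$
L=\log\frac{S^3AH^2K^{3/2}}{\delta},\qquad
\ell=2\log\frac{4S^2AH\log_2(2K)}{\delta},\qquad
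\Lambda=\log\frac{4SAHK}{\delta}.
$$
Then $\Lambda\ge1$, $L\le3\Lambda$ and $1\le\ell\le4\Lambda$. Constants written $C$ or hidden by $\lesssim$ depend only on the bonus constants $c_1,c_2,c_f$ below.

## 4 Robust Value Iteration (RVI)

### 4.1 Algorithm Design

We recall RVI-$f$ from [1]. In episode $k$, let $N$ be the number of earlier visits to $(h,s,a)$ and put $n=n_h^k(s,a)=N\vee1$. Let $\hat p$ be the empirical law of the next state, taken uniform if $N=0$. Starting from $\overline V_{H+1}=\underline V_{H+1}=0$, compute
$$
\overline Q_h(s,a)=\min\{r+\rho_{\hat p}(\overline V_{h+1})+B,\,H\},\qquad
\underline Q_h(s,a)=\max\{r+\rho_{\hat p}(\underline V_{h+1})-B,\,0\},
$$
with $\overline V_h=\max_a\overline Q_h$ and $\underline V_h=\max_a\underline Q_h$. The policy $\pi^k$ is deterministic and greedy for $\overline Q$. We usually omit the index $k$.

### 4.2 Bonus of RVI-$f$

For constants $c_1,c_2,c_f>0$, the bonuses of [1] are
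$$
B^{\chi^2}=\sqrt{\frac{\sigma c_1L\,\mathrm{Var}_{\hat p}\big(\tfrac{\overline V_{h+1}+\underline V_{h+1}}2\big)}{n}}
+\frac{2\sqrt\sigma}{H}\,\hat p(\overline V_{h+1}-\underline V_{h+1})
+\frac{c_2\sqrt\sigma H^2S(2L+1)}{\sqrt n}+\sqrt{\frac\sigma K},
$$
$$
B^{\rm KL}=\frac{2c_fH}{\sigma}\sqrt{\frac{L}{n\,\hat p_{\min}}}+\frac1{\sqrt K}.
$$
Backward induction gives $B\ge0$ and $0\le\underline V_h\le\overline V_h\le H$, using $\underline V_h\le H-h+1$.

### 4.3 Theoretical Guarantees

**Assumption 1 (KL only, as in [1]).** Every positive entry of $P^\star$ exceeds $P^\star_{\min}>0$.

The cost of one change of measure is a number $\Gamma\ge 1$. For $\chi^2$, put $\Gamma=1+\sigma$. For KL, let $\Gamma$ be any number such that, for every deterministic $\pi$ and every $(h,s,a)$, some $q$ attaining $\rho_p(V^\pi_{h+1})$ has $\sum q^2/p\le\Gamma$. The choice $\Gamma=1/P^\star_{\min}$ always works.

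The bonus covers the estimation error when
$$
(2+\sqrt\sigma)\sqrt\ell\le c_2H\sqrt{\sigma S}\,(2L+1)\quad(\chi^2),\qquad
\max\{1,\sigma/2\}\sqrt\ell\le c_f\sqrt L\quad(\mathrm{KL}).\tag{$*$}
$$
Since $\ell$ grows like $\log\log K$ and $L$ like $\log K$, condition $(*)$ holds for all $K\ge K_0$. Here $K_0$ depends only on $S,A,H,\sigma,\delta,c_2,c_f$.

If $S,H\ge2$, then $\ell\le2L$. If also $c_2,c_f\ge3/2$, then $(*)$ holds for every $K$ when $\sigma\ge1/(SH^2)$ for $\chi^2$, and when $\sigma\le2$ for KL.

**Theorem 1 (Regret Bound of RVI-$f$).** *Under $(*)$, with probability at least $1-\delta$,*
$$
\mathrm{Regret}(K)\lesssim
\begin{cases}
\Lambda^{3/2}\sqrt{H^6\sigma(1+\sigma)^{H-1}S^3AK}&(\chi^2),\\[2mm]
\Lambda\sqrt{\dfrac{H^4\,\Gamma^{H-1}SAK}{P^\star_{\min}(\sigma\wedge1)^2}}&(\mathrm{KL}).
\end{cases}
$$

The KL argument of [1] also assumes a lower bound $\underline\eta$ on the optimal dual variable. It obtains a factor $e^{H^2/\underline\eta}$ and prints it as $e^{H^2}$. We call an instance *$\underline\eta$-regular* if $\sigma\le H/\underline\eta$ and the following holds. Whenever $V=V^\pi_{h+1}$ is nonconstant on the support of $p$, the function $\eta\mapsto-\eta\log(p\,e^{-V/\eta})-\eta\sigma$ attains its maximum over $(0,\infty)$ at some $\eta\ge\underline\eta$.

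**Corollary 1 (Theorem 1 of [1]).**

*(a) For every $\sigma>0$, $\delta\in(0,1)$ and $K\ge1$, and for both divergences, with probability at least $1-\delta$,*
$$
\mathrm{Regret}(K)\le c\,g(K)(1+\log K)^2 .
$$
*The constant $c$ depends only on $S,A,H,\sigma,\delta$, the bonus constants and, for KL, $P^\star_{\min}$. Neither $(*)$ nor regularity is assumed.*

*(b) For KL, assume $(*)$. Suppose that the instance is $\underline\eta$-regular with $\underline\eta\ge1/2$, or that $\sigma\le2$ and $P^\star_{\min}\ge e^{-2H}$. Then $\mathrm{Regret}(K)\lesssim\Lambda\,g_{\rm KL}(K)$ with probability at least $1-\delta$.*

Recovering the printed power of $S$ for $\chi^2$ requires a change of algorithm (Remark 1 in Appendix C). Let $m$ be the largest power of two not exceeding $N$, with $m=0$ if $N=0$. The *doubling variant* forms $\hat p$ from the first $m$ samples, drops $\underline V$, and uses
$$
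B=7(1+\sqrt\sigma)H\sqrt{\Lambda/(m\vee1)}.
$$

**Theorem 2 (Corrected $\chi^2$ Rate).** *For every $\sigma>0$ and $K\ge1$, with probability at least $1-\delta$, the doubling variant satisfies*
$$
\mathrm{Regret}(K)\lesssim\Lambda^{3/2}\sqrt{H^4(1+\sigma)^HSAK}.
$$

**Sample complexity.** For a fixed initial state, a policy drawn uniformly from $\pi^1,\dots,\pi^K$ has mean suboptimality $\mathrm{Regret}(K)/K$. By Theorem 2, accuracy $\varepsilon$ in this sense takes $H^5(1+\sigma)^HSA/\varepsilon^2$ samples, up to constants and logarithms.

## 5 Lower Bound for Online RMDP

Let $\varphi(\lambda)=\max\{q\in[0,1]:D_f(\mathrm{Ber}(q)\|\mathrm{Ber}(\lambda))\le\sigma\}$. This is the largest probability that the adversary can give to a transition of nominal probability $\lambda$.

**Theorem 3 (Lower Bound).** *Fix the divergence and $\sigma>0$. There is $c_\sigma>0$ with the following property. Let $H\ge3$, $\lambda\in(0,1)$ and $K\ge\lambda^{-(H-2)}$. For every algorithm there is an RMDP with $S=A=2$ on which, with probability at least $1/4$,*
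$$
\mathrm{Regret}(K)\ge c_\sigma\big(\varphi(\lambda)^2/\lambda\big)^{(H-2)/2}\sqrt K .
$$
*Its positive transition probabilities are at least $\min\{\lambda,1-\lambda,e^{-\sigma}/4\}$.*

Taking $\delta=1/8$, this refutes both printed rates with an absolute constant, even if logarithms of all parameters are allowed.

**The $\chi^2$ case.** For $\lambda=1/(1+\sigma)$ we have $\varphi(\lambda)=1$, so the lower bound is $c_\sigma\sqrt{(1+\sigma)^{H-2}K}$. Fix $\sigma$, take $K=\lceil e^{H^j}\rceil$ for a fixed $j\ge2$, and let $H\to\infty$. The bound exceeds $g_{\chi^2}(K)$ times any fixed power of $\log K$. Since $j$ is arbitrary, an additive term of size $e^{\mathrm{poly}(H)}$ would not help.

**The KL case.** Take $\sigma=1$, $H=4$, $K=\lceil\lambda^{-2}\rceil$ and $P^\star_{\min}=\lambda/2$, and let $\lambda\to0$. For $q\ge\lambda$ the divergence is at most $q\log(1/\lambda)$, so $\varphi(\lambda)\ge1/\log(1/\lambda)$. The regret is therefore at least $c_\sigma\sqrt K/(\lambda\log^2(1/\lambda))$, whereas $g_{\rm KL}(K)$ has order $\sqrt{K/\lambda}$.

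## 6 Comparisons with Prior Works

The upper-bound argument in [1] has nineteen lemmas besides its technical ones, and several refer to [4] for their proofs. Its $\chi^2$ part also has a gap. It applies the Azuma–Hoeffding inequality to the terms
$$
p\overline V_{h+1}-(\overline V_{h+1}-\underline V_{h+1})(s_{h+1}).
$$
Their conditional mean is $p\underline V_{h+1}$, so their sum can grow linearly in $K$.

Two choices shorten our proof. First, we move a worst-case distribution directly from one ball to a nearby ball. This controls all value functions at once, with none of the dual variables used in [1, 5]. Second, we propagate errors in $L^2$ of the nominal trajectory, where the change of measure is one use of Cauchy–Schwarz.

Under Assumption 1, $C_{vr}\le(P^\star_{\min})^{-(H-1)}$, so [5] already gives $\sqrt K$ regret, up to logarithms, for its own algorithm. Our $\chi^2$ bounds involve neither $C_{vr}$ nor a minimum probability.

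## 7 Conclusion

RVI-$f$ has the dependence on $K$ stated in [1], and an elementary argument proves it. The printed dependence on the other parameters fails in general. For $\chi^2$ balls of fixed radius, each additional step of the horizon costs a factor $\sqrt{1+\sigma}$ in the coefficient of $\sqrt K$, up to polynomial factors in $H$ and logarithms.

## Appendix A. Proof of the Regret Bound of RVI-$f$

### A.1 The event $\mathcal E$

For each $(h,s,a)$, draw in advance an independent i.i.d. stream of next states. The $i$-th visit uses the $i$-th entry.

Let $d_h^k(s,a)$ be the probability that $\pi^k$, started at $s_1^k$ and run under $P^\star$, visits $(s,a)$ at step $h$. Let $\mathcal E$ be the event that, for all indices,
$$
\max_x\big|\sqrt{\hat p(x)}-\sqrt{p(x)}\big|\le\sqrt{\ell/n},\tag{1}
$$
$$
\sum_{k=1}^K\frac{d_h^k(s,a)}{n_h^k(s,a)}\le6\Lambda.\tag{2}
$$

**Lemma 1.** *For any algorithm, each of (1) and (2) fails with probability at most $\delta/2$.*

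*Proof.* Inequality (1) is trivial if $N=0$. For a power of two $m\le K$, Lemma 3 with $\varepsilon^2=\ell/(2m)$ covers all $N\in[m,2m)$, except with probability $2e^{-\ell/2}$. Sum this over the at most $S^2AH\log_2(2K)$ choices of $(h,s,a,x,m)$.

For (2), fix $(h,s,a)$ and put $X_k=\mathbf 1\{(s_h^k,a_h^k)=(s,a)\}/n_h^k(s,a)$. Then $\sum_kX_k\le2+\log K$. Given the past, $s_1^k$ and $\pi^k$, the mean of $X_k$ is $\mu_k=d_h^k(s,a)/n_h^k(s,a)$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb E\exp\sum_k(\mu_k/2-X_k)\le1$. By Markov's inequality, except with probability $\delta/(2SAH)$,
$$
\sum_k\mu_k\le4+2\log K+2\log(2SAH/\delta)\le6\Lambda .
$$
A union bound over $(h,s,a)$ finishes the proof. ∎

### A.2 Proof of Theorem 1

Work on $\mathcal E$. For distributions $p,p'$ and $V\in[0,H]^S$, Cauchy–Schwarz gives
$$
|(p-p')V|\le\tfrac H2\|p-p'\|_1\le H\|\sqrt p-\sqrt{p'}\|_2.\tag{3}
$$

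**Step 1: Optimism.** By Lemma 2 below, (1) and $(*)$,
$$
\rho_p(V)-\rho_{\hat p}(V)\le B\qquad\text{for all }V\in[0,H]^S.\tag{4}
$$
For $\chi^2$ the third term of $B$ suffices, and (4) also holds with $p$ and $\hat p$ exchanged. If $\overline V_{h+1}\ge V^\star_{h+1}$, then (4) gives $\overline Q_h(s,a)\ge r+\rho_p(V^\star_{h+1})$. Hence $\overline V_h\ge V_h^\star$ for all $h$.

**Step 2: One-step recursion.** Write $\pi=\pi^k$. Put $W_h=V_h^\pi$ for KL, and $W_h=\min\{V_h^\pi,\underline V_h\}$ for $\chi^2$. The function $G_h=\overline V_h-W_h$ takes values in $[0,H]$. By Step 1, $G_1(s_1^k)$ bounds the regret of episode $k$. We claim that, at $a=\pi_h(s)$,
$$
G_h(s)\le\frac{\beta}{\sqrt n}+\kappa\|G_{h+1}\|_p,\tag{5}
$$
where
$$
\kappa=\Big(1+\frac8H\Big)\sqrt\Gamma,\qquad
\beta=C\sqrt\sigma H^2S\Lambda\ \ (\chi^2),\qquad
\beta=\frac{CH}{\sigma\wedge1}\sqrt{\frac{\Lambda}{P^\star_{\min}}}\ \ (\mathrm{KL}).
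$$
Choose $q$ attaining $\rho_p(W_{h+1})$ with $\sum q^2/p\le\Gamma$. For $\chi^2$, every $q$ in the ball satisfies this inequality. By Cauchy–Schwarz,
$$
\rho_p(\overline V_{h+1})-\rho_p(W_{h+1})\le qG_{h+1}\le\sqrt\Gamma\,\|G_{h+1}\|_p.\tag{6}
$$

*(i) The $\chi^2$ case.* The two-sided form of (4) gives $\overline V_h(s)\le r+\rho_p(\overline V_{h+1})+2B$. Both $V_h^\pi(s)$ and $\underline V_h(s)\ge\underline Q_h(s,a)$ are at least $r+\rho_p(W_{h+1})-2B$. Thus (6) gives
$$
G_h(s)\le4B+\sqrt\Gamma\|G_{h+1}\|_p .
$$
By (1) and (3),
$$
\hat p(\overline V_{h+1}-\underline V_{h+1})\le\hat pG_{h+1}\le\|G_{h+1}\|_p+H\sqrt{S\ell/n}.
$$
Using $\mathrm{Var}\le H^2$ and $n\le K$ in the other terms of the bonus, we get $4B\le\beta/\sqrt n+(8\sqrt\sigma/H)\|G_{h+1}\|_p$. Since $\sigma\le\Gamma$, this proves (5).

*(ii) The KL case.* Put $v=\sqrt{\ell/(nP^\star_{\min})}$. If $v>1/2$, then $G_h(s)\le H\le2Hv\le\beta/\sqrt n$.

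Otherwise $n\ge4$, so $\hat p$ is an empirical law and $\hat p\ll p$. By (1), $\hat p\ge p/4$, and so $\hat p_{\min}\ge P^\star_{\min}/4$. Lemma 2 gives $\rho_{\hat p}(\overline V_{h+1})-\rho_p(\overline V_{h+1})\le2Hv/(\sigma\wedge2)$. Adding the bonus and (6),
$$
G_h(s)\le\frac{4c_fH}{\sigma}\sqrt{\frac{L}{nP^\star_{\min}}}+\frac1{\sqrt n}+\frac{2Hv}{\sigma\wedge2}+\sqrt\Gamma\|G_{h+1}\|_p,
$$
which proves (5).

**Step 3: Summation.** This step uses only (2), (5) and $\kappa\ge1$, and it allows $\beta$ to depend on $(h,s,a)$. Put
$$
x_h^k=\Big(\sum_{s,a}d_h^k(s,a)\,G_h(s)^2\Big)^{1/2},\qquad
y_h^k=\Big(\sum_{s,a}d_h^k(s,a)\,\frac{\beta^2}{n}\Big)^{1/2},\qquad x^k_{H+1}=0 .
$$
The $d_h^k$-average of $\|G_{h+1}\|_p^2$ is $(x_{h+1}^k)^2$. So (5) and the triangle inequality in $L^2(d_h^k)$ give $x_h^k\le y_h^k+\kappa x_{h+1}^k$. Since $x_1^k=G_1(s_1^k)$, Cauchy–Schwarz and (2) yield
$$
\mathrm{Regret}(K)\le\kappa^{H-1}\sum_{k,h}y_h^k\le\kappa^{H-1}\Big(6\Lambda KH\sum_{h,s,a}\beta^2\Big)^{1/2}.\tag{7}
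$$
Substitute $\beta$ and use $\kappa^{H-1}\le e^8\,\Gamma^{(H-1)/2}$. ∎

### A.3 Key Lemma

**Lemma 2 (Moving the center of the ball).** *Let $p,p'$ be distributions with $\max_x|\sqrt{p(x)}-\sqrt{p'(x)}|\le\varepsilon$. For all $V\in[0,H]^S$,*
$$
\rho_p(V)-\rho_{p'}(V)\le
\begin{cases}
(2+\sqrt\sigma)H\sqrt S\,\varepsilon&(\chi^2),\\[1mm]
\dfrac{2H\varepsilon}{(\sigma\wedge2)\sqrt{p'_{\min}}}&(\mathrm{KL}).
\end{cases}
$$

*Proof.* Let $q'$ attain $\rho_{p'}(V)$. It suffices to find $q$ in the ball around $p$ for which $(q-q')V$ obeys the bound.

*The $\chi^2$ case.* Write $q'=p'+\sqrt{p'}\,z$ coordinatewise, with $\|z\|_2\le\sqrt\sigma$. Put $y=(p+\sqrt p\,z)_+$. Taking the positive part moves each coordinate closer to any nonnegative number. Hence $|y-p|\le\sqrt p\,|z|$ and
$$
\|y-q'\|_1\le\|p-p'\|_1+\sqrt\sigma\,\|\sqrt p-\sqrt{p'}\|_2\le(2+\sqrt\sigma)\sqrt S\,\varepsilon .
$$
If $\sum y>1$, lower the coordinates with $y>p$ toward $p$ until the total mass is one. If $\sum y<1$, raise those with $y<p$ in the same way. The resulting distribution $q$ still satisfies $|q-p|\le\sqrt p\,|z|$, so it lies in the ball. Moreover $\|q-y\|_1=|\sum y-1|\le\|y-q'\|_1$. By (3), $(q-q')V\le H\|y-q'\|_1$.

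*The KL case.* Put $u=\varepsilon/\sqrt{p'_{\min}}$. The claim is trivial if $u\ge1$. Otherwise $p\ge(1-u)^2p'$, so $\mathrm{KL}(q'\|p)\le\sigma+t$ with $t=2u/(1-u)$. By convexity, $q=(\sigma q'+tp)/(\sigma+t)$ lies in the ball around $p$. Finally,
$$
(q-q')V\le\frac{Ht}{\sigma+t}=\frac{2Hu}{\sigma(1-u)+2u}\le\frac{2Hu}{\sigma\wedge2}.\qquad∎
$$

### A.4 Proof of Corollary 1

(a) For $K\ge K_0$, apply Theorem 1, with $\Gamma=1/P^\star_{\min}$ for KL. For $K<K_0$, use $\mathrm{Regret}(K)\le HK\le H\sqrt{K_0K}$.

(b) If $\sigma\le2$ and $P^\star_{\min}\ge e^{-2H}$, take $\Gamma=e^{2H}$ in Theorem 1.

Now suppose the instance is regular. If $V$ is constant on the support of $p$, then $q=p$ attains $\rho_p(V)$. Otherwise let $q\propto p\,e^{-V/\eta}$ at the maximizing $\eta$. The derivative of the dual objective there is $\mathrm{KL}(q\|p)-\sigma=0$. So $q$ is feasible and $qV$ equals the dual objective, which is at most $\rho_p(V)$ by the Gibbs variational inequality. Thus $q$ attains $\rho_p(V)$.

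Since $q/p\le e^{H/\underline\eta}$, we may take $\Gamma=e^{H/\underline\eta}$. Also $(\sigma\wedge1)^{-2}\le e^\sigma/\sigma^2\le\Gamma/\sigma^2$. Therefore
$$
\Gamma^{H-1}(\sigma\wedge1)^{-2}\le e^{H^2/\underline\eta}/\sigma^2\le e^{2H^2}/\sigma^2 .\qquad∎
$$

## Appendix B. Proof of Theorem 2

We use the $\chi^2$ duality formula of [2], in the form given in [11]. For any distribution $p$ and $V\in[0,H]^S$,
$$
\rho_p(V)=\max_{\alpha\in[0,H]}\Big\{p(V\wedge\alpha)-\sqrt{\sigma\,\mathrm{Var}_p(V\wedge\alpha)}\Big\}.\tag{8}
$$
Put $b=(1+\sqrt\sigma)H$.

**Step 1: A fixed value function.** Let $\hat p_m$ be the empirical law of the first $m$ entries of the stream at $(h,s,a)$. Define
$$
Y_{h,s,a}(V)=\max_{1\le m\le K}\frac{\sqrt m\,|\rho_{\hat p_m}(V)-\rho_p(V)|}{4b}.
$$
We claim that, for fixed $V\in[0,H]^S$ and $t\ge0$,
$$
\Pr\big(Y_{h,s,a}(V)>t\big)\le8K^2e^{-t^2}.\tag{9}
$$
We may assume $t\ge1$. Fix $m$ and $U=V\wedge\alpha$, and apply Lemma 3 to $U/H$ and to $(U-pU)^2/H^2$. Except with probability $4e^{-t^2}$,
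$$
|\hat p_mU-pU|\le\frac{2Ht}{\sqrt m},\qquad
\Big|\,\|U-pU\|_{\hat p_m}-\|U-pU\|_p\Big|\le\frac{Ht}{\sqrt m}.
$$
The two standard deviations of $U$ then differ by at most $3Ht/\sqrt m$. So the two objectives in (8) differ by at most $3bt/\sqrt m$.

Take a union bound over $m\le K$ and $\alpha\in\{0,H/K,\dots,H\}$. Each objective is $(1+\sqrt\sigma)$-Lipschitz in $\alpha$, so passing to all $\alpha$ costs at most $b/K\le bt/\sqrt m$. This proves (9).

Take $t^2=3\Lambda$ and $V=V^\star_{h+1}$, and note that $4\sqrt3<7$. Except with probability $\delta/8$, we get $\rho_p(V^\star_{h+1})\le\rho_{\hat p}(V^\star_{h+1})+B$ for all $k,h,s,a$. The case $N=0$ holds because then $B\ge H$. Monotonicity of $\rho_{\hat p}$ and induction give $\overline V_h\ge V_h^\star$.

**Step 2: The computed value functions.** Following [10], call an array $(m_h^k(s,a))$ a *schedule* if it is nondecreasing in $k$ and each entry is zero or a power of two at most $K$. A schedule is determined by when, if ever, each power is reached at each $(h,s,a)$. So there are at most $(K+1)^{SAH\log_2(2K)}$ schedules.

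Fix a schedule and compute the functions $\overline V_h^k$ from the streams with these sample sizes. Then $\overline V^k_{h+1}$ depends only on streams at steps after $h$. Conditionally on those streams, the variables
$$
Z_{h,s,a}=\max_{k\le K}Y_{h,s,a}(\overline V^k_{h+1})
$$
are independent over $(s,a)$. By (9) their conditional tails are at most $8K^3e^{-t^2}$. So the conditional mean of each $e^{Z_{h,s,a}^2/2}$ is at most $1+8K^3\le9K^3$.

Integrating out the streams in the order $h=1,\dots,H$ gives
$$
\mathbb E\exp\Big(\tfrac12\sum_{h,s,a}Z_{h,s,a}^2\Big)\le(9K^3)^{SAH}.
$$
Apply Markov's inequality and a union bound over schedules. Except with probability $\delta/4$, we have $\sum_{h,s,a}Z_{h,s,a}^2\lesssim SAH\Lambda^2$ for every schedule, and hence for the realized one.

**Step 3: Conclusion.** Put $G_h=\overline V_h-V_h^{\pi^k}$. If $N\ge1$, then $m\ge n/2$, and (6) gives, at $a=\pi^k_h(s)$,
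$$
G_h(s)\le B+\frac{4bZ_{h,s,a}}{\sqrt m}+\sqrt{1+\sigma}\,\|G_{h+1}\|_p .
$$
Thus (5) holds with $\kappa=\sqrt{1+\sigma}$ and $\beta=\sqrt2\,b\,(7\sqrt\Lambda+4Z_{h,s,a})$. It also holds if $N=0$, since $\beta\ge H$.

The derivation of (7) is pathwise, so it applies whenever (2) holds. Substituting $\sum_{h,s,a}\beta^2\lesssim(1+\sigma)H^3SA\Lambda^2$ proves the bound. The total failure probability is at most $\delta/8+\delta/4+\delta/2<\delta$. ∎

## Appendix C. Proof of the Lower Bound

**Construction of hard instances.** Put $u=e^{-\sigma}/4$, $M=K\lambda^{H-2}\ge1$ and $\varepsilon=u/\sqrt M$. States and actions are $\{0,1\}$. Episodes start at state $0$, and state $1$ is absorbing. The only nonzero reward is $r_H(1,\cdot)=1$.

In the instance $\mathcal M_\theta$, for $\theta\in\{0,1\}$, the probability of staying at state $0$ is:

- $\lambda$ at steps $h\le H-2$, under either action;
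- $u_a=u+\varepsilon\mathbf 1\{a\ne\theta\}$ at step $H-1$, under action $a$;
- $1$ at step $H$.

**Robust values.** The adversary maximizes each probability of staying at $0$. Hence
$$
1-V_1^\pi(0)=\varphi(\lambda)^{H-2}\sum_a\pi_{H-1}(a|0)\,\varphi(u_a).
$$
The function $\varphi$ is concave because $D_f$ is jointly convex, and $\varphi(1)=1$. Also $\gamma:=1-\varphi(2u)>0$, since $D_f(\mathrm{Ber}(1)\|\mathrm{Ber}(2u))\ge\log\frac1{2u}>\sigma$. Comparing slopes on $[u,u+\varepsilon]$ and $[2u,1]$ gives $\varphi(u+\varepsilon)-\varphi(u)\ge\gamma\varepsilon$.

Let $T=\sum_k\pi^k_{H-1}(1|0)$. The regret is at least $\varphi(\lambda)^{H-2}\gamma\varepsilon T$ in $\mathcal M_0$, and at least $\varphi(\lambda)^{H-2}\gamma\varepsilon(K-T)$ in $\mathcal M_1$.

**Testing.** Let $\mathbb P_\theta$ be the law of the interaction in $\mathcal M_\theta$. The instances differ only at state $0$ and step $H-1$, which every algorithm visits $M$ times in expectation. For $x,y\in[u,2u]$,
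$$
\mathrm{KL}(\mathrm{Ber}(x)\|\mathrm{Ber}(y))\le\frac{(x-y)^2}{y(1-y)}\le\frac{2(x-y)^2}{u}.
$$
The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le2M\varepsilon^2/u=2u\le1/2$. By Pinsker's inequality,
$$
\mathbb P_0(T\ge K/2)+\mathbb P_1(T<K/2)\ge1/2 .
$$
So in one of the two instances, with probability at least $1/4$, the regret is at least $\varphi(\lambda)^{H-2}\gamma\varepsilon K/2$. This is Theorem 3 with $c_\sigma=\gamma u/2$. ∎

**Remark 1 (The original $\chi^2$ bonus costs $S^{3/2}$).** Take $H=\sigma=1$ and two actions with rewards $1/2$ and $0$. Let the initial state cycle through all $S$ states. The bonus is $b_0/\sqrt n+1/\sqrt K$, where $b_0=c_2S(2L+1)$. Let $K=\lceil S^3\log^3S\rceil$, with $\delta$ fixed and $S$ large.

The worse action has $\overline Q_1=1$ while its count is at most $b_0^2$. The better action has $\overline Q_1<1$ once its count exceeds $16b_0^2$. Each state is visited more than $17b_0^2+1$ times, so the worse action is played there at least $b_0^2$ times. Hence $\mathrm{Regret}(K)\ge Sb_0^2/2\gtrsim S^{3/2}\sqrt K$.

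## Appendix D. Technical Lemma

**Lemma 3 (Maximal Chernoff bound).** *Let $\bar X_n$ be the running means of i.i.d. $[0,1]$-valued variables with mean $\mu$. For $m\ge1$ and $\varepsilon>0$,*
$$
\Pr\Big(\exists\,n\ge m:\ \big|\sqrt{\bar X_n}-\sqrt\mu\big|>\varepsilon\Big)\le2e^{-m\varepsilon^2}.
$$

*Proof.* The case $\mu=0$ is trivial. Let $a=(\sqrt\mu\pm\varepsilon)^2$, where the minus sign is needed only if $\sqrt\mu>\varepsilon$. Put $\theta=\log(a/\mu)$. By convexity, $\mathbb Ee^{\theta X_1}\le1+a-\mu\le e^{a-\mu}$. So $M_n=\exp\big(n(\theta\bar X_n-a+\mu)\big)$ is a nonnegative supermartingale with $M_0=1$.

Suppose that $n\ge m$ and that $a$ lies between $\mu$ and $\bar X_n$. Then $\theta\bar X_n\ge\theta a\ge2a-2\sqrt{a\mu}$, by $\log x\ge1-1/x$ at $x=\sqrt{a/\mu}$. Hence $M_n\ge e^{n(\sqrt a-\sqrt\mu)^2}\ge e^{m\varepsilon^2}$. By Ville's maximal inequality, this has probability at most $e^{-m\varepsilon^2}$ for each sign. ∎
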